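# On Optimal Edge Weights for Quantized Gossip: A Sharp Spectral Bound and the Limits of Minimizing the Hitting Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lavaei and Murray bound the convergence time of quantized gossip through a quantity $\Phi$, the largest hitting time of a weighted graph. They compare $\Phi$ with a spectral quantity $\Lambda$ of the principal submatrices of the Laplacian, and choose the edge probabilities by minimizing $\Lambda$. It is shown here that $\Lambda\le\Phi\le\frac{\pi+2}{4}\Lambda$ on every connected weighted graph, and that both constants are best possible. Their semidefinite program therefore minimizes $\Phi$ within a factor of $1.286$, and trees are constructed on which it loses a factor of at least $5/4-o(1)$. A different convex program is shown to minimize $\Phi$ within a factor of $1.097$ in polynomial time. Two lower bounds limit further progress. No convex function of the probabilities approximates $\Phi$ within a factor of $1.09$ on all graphs, and minimizing $\Phi$ admits no polynomial-time approximation scheme unless P = NP.

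## I. INTRODUCTION

In a gossip algorithm, a random edge of a network is activated at each step, and its two agents move their values toward each other. For exact messages, the activation probabilities can be optimized by a semidefinite program (SDP) [3]. For quantized messages [4], [5], the last discrepancies travel as random walks, so hitting times enter the analysis [1], [6].

Lavaei and Murray [1] (see also [2]) study the worst-case expected convergence time $t_c(\varepsilon)$ of $\nu$ agents with a uniform quantizer, a step size $\varepsilon\in(0,1/2]$ and initial values in $[x_{\min},x_{\max}]$. They obtain

$$\Phi\le t_c(\varepsilon)\le\frac{\nu(x_{\max}-x_{\min}+2)}{\varepsilon}\,\Phi,\qquad \frac{\Lambda}{\sqrt{\nu-1}}\le\Phi\le\sqrt{\nu-1}\,\Lambda. \tag{1}$$

They then minimize $\Lambda$ by an SDP, describe the outcome as sub-optimal, and compare designs by their values of $\Phi$. This leaves two questions: how much does the SDP lose, and how much of the loss can be recovered?

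Classical Markov chain theory bounds the loss by a factor of 2. The largest hitting time is at most twice the largest stationary hitting time [8, Ch. 10], and the latter is at most $\Lambda$ [7, Ch. 3]. Minimizing the largest commute time, which is convex in the weights [9], also gives a factor of 2. No smaller factor appears to have been published. Spectral inequalities for hitting and mixing times are given in [10], and sharp inequalities among hitting times of sets in [11]. Hitting times have also been optimized over nonreversible chains [12] and by inserting edges [13].

This paper proves the following.

- The sharp comparison is $\Lambda\le\Phi\le\frac{\pi+2}{4}\Lambda$, and it holds for all finite irreducible reversible Markov chains (Theorem 1).
- The worst-case loss of the SDP in minimizing $\Phi$ lies between $1.25$ and $\frac{\pi+2}{4}\approx1.2854$ (Theorem 2).
- An explicit convex function approximates $\Phi$ within $\frac{3+2\ln2}{4}\approx1.0966$, and it yields a polynomial-time $1.097$-approximation (Theorem 3 and Corollary 1).
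- No convex function approximates $\Phi$ on all graphs within less than $\frac{5\sqrt5-9}{2}\approx1.0902$ (Theorem 4).
- Approximating the minimum of $\Phi$ within some constant factor above 1 is NP-hard (Theorem 5).

All these factors refer to $\Phi$, the design criterion of [1], rather than to $t_c(\varepsilon)$. The proofs do not use (1).

Section II fixes the notation, and Section III contains the main results. A numerical example and conclusions follow in Sections IV and V.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $\nu\ge2$ vertices. A *weighting* is a nonnegative vector $p=(p_e)_{e\in\mathcal E}$ whose positive edges connect $\mathcal V$. Its total weight is $|p|$, so edge probabilities correspond to $|p|=1$. The Laplacians of weightings $p$ and $q$ are denoted by $P$ and $Q$. The *energy* of $f\in\mathbb R^{\mathcal V}$ is

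$$f^TPf=\sum_{(k,l)\in\mathcal E}p_{kl}(f_k-f_l)^2.$$

*Definition 1:* Let $P_{\sim j}$ be $P$ without row and column $j$, and let $\Gamma^j$ be its inverse, padded with a zero row and column. Set

$$H_{ij}=\sum_k\Gamma^j_{ik},\qquad \Phi=\max_{i,j}H_{ij},\qquad \Lambda_j=\frac1{\lambda_{\min}(P_{\sim j})},\qquad \Lambda=\max_j\Lambda_j.$$

Here $H_{ij}$ is the expected time to reach $j$ from $i$ for the walk that crosses each edge $e$ at rate $p_e$. This is the same $\Phi$ as in [1, Theorem 3].

Both $\Phi$ and $\Lambda$ are homogeneous of degree $-1$ in $p$. The best value attainable by edge probabilities is therefore

$$\Phi^*=\min_p|p|\,\Phi(p),$$

whereas the SDP of [1] amounts to the following.

*Problem 1:* Minimize $|p|\,\Lambda(p)$.

Regard the weights as conductances, and let $R_{ij}$ denote effective resistance. The following facts are standard [7], [8].

- **(P1)** The vector $\Gamma^je_i$ is the voltage of a unit current from $i$ to the grounded vertex $j$. Its entries lie in $[0,R_{ij}]$, and both its $i$th entry and its energy equal $R_{ij}$. Moreover, $(f_i-f_j)^2\le R_{ij}f^TPf$ for all $f$, and $H_{ij}+H_{ji}=\nu R_{ij}$.
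- **(P2)** If a vertex $c$ separates $i$ from $j$, then $H_{ij}=H_{ic}+H_{cj}$. If $(i,j)$ is a bridge, then $p_{ij}H_{ij}$ is the number of vertices on the side of $i$. On a tree, $\Gamma^j_{ik}$ is the resistance of the common part of the paths from $i$ and $k$ to $j$.
- **(P3)** A path with $n$ edges and end-to-end conductance $\gamma$ has total weight at least $n^2\gamma$, with equality for equal weights.

*Definition 2:* Given vertex masses $m_k\ge0$, not all zero, set $H^m_{ij}=\sum_k\Gamma^j_{ik}m_k$ and $\Phi^m=\max_{i,j}H^m_{ij}$. Let $\Lambda^m=\max_j\lambda_{\max}(\Gamma^j\operatorname{diag}(m))$. Equivalently, $\Lambda^m$ is the least constant such that

$$\sum_km_kf_k^2\le\Lambda^m f^TPf\quad\text{whenever } f \text{ has a zero entry}. \tag{2}$$

Unit masses give Definition 1, and (P2) remains valid with mass in place of the number of vertices. On a tree, (P2) and the maximum principle show that $\Phi^m$ is attained with $j$ a leaf and $m_i>0$. General masses can be simulated by unit masses as follows.

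*Lemma 1:* Fix $p$ and $m$, and attach $\lfloor Nm_k\rfloor$ leaves to each vertex $k$ by edges of weight $N$. As $N\to\infty$, the enlarged graph satisfies $\Phi/N\to\Phi^m$ and $\Lambda/N\to\Lambda^m$. Also, $H_{ij}/N\to H^m_{ij}$ for the original vertices $i,j$.

*Proof:* Let $\bar i$ be the parent of $i$ if $i$ is new, and $i$ itself otherwise. Each entry $\Gamma^j_{ik}$ of the enlarged graph is within $2/N$ of the original entry $\Gamma^{\bar j}_{\bar i\bar k}$. Since there are $O(N)$ vertices, this replacement changes the row sums and the largest eigenvalue by $O(1)$. After the replacement, they are the quantities of Definition 2 for the masses $1+\lfloor Nm_k\rfloor$. Dividing by $N$ gives the result. ■

The next lemma is a discrete form of the classical level-set method [15].

*Lemma 2:* Let $g=\Gamma^je_i$ with $i\ne j$, and let $f_k=F(g_k)$ for a Lipschitz function $F$. Then $f^TPf\le\int_0^{R_{ij}}F'(t)^2dt$.

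*Proof:* If $g_k>g_l$, the Cauchy–Schwarz inequality gives

$$p_{kl}(f_k-f_l)^2\le p_{kl}(g_k-g_l)\int_{g_l}^{g_k}F'(t)^2dt.$$

For almost every $t\in(0,R_{ij})$, the currents $p_{kl}(g_k-g_l)$ on the edges with $g_l<t<g_k$ sum to 1. Summing over the edges proves the claim. ■

## III. MAIN RESULTS

*Theorem 1:* For every weighting and all masses,

$$\Lambda^m\le\Phi^m\le\frac{\pi+2}{4}\,\Lambda^m. \tag{3}$$

Neither constant can be improved, even for trees with unit masses.

*Proof:* The spectral radius of the nonnegative matrix $\Gamma^j\operatorname{diag}(m)$ is at most its largest row sum. This gives the first inequality, which is an equality for a single edge.

For the second, put $s=e^{-\pi/2}$ and $\omega(t)=\frac12\ln(1/t)$, and define

$$(F(t),G(t))=\begin{cases}\big(t/\sqrt{2s},\ \sqrt{s/2}\big),&0\le t\le s,\\[2pt] \sqrt t\,\big(\cos\omega(t),\ \sin\omega(t)\big),&s\le t\le1.\end{cases}$$

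Since $\omega(s)=\pi/4$, both functions are continuously differentiable. They satisfy

$$F(0)=G(1)=0,\qquad F(t)^2+G(t)^2\ge t,\qquad \int_0^1(F'^2+G'^2)\,dt=\frac12+\int_s^1\frac{dt}{2t}=\frac{\pi+2}{4}.$$

Fix $i\ne j$, and let $g=\Gamma^je_i$ and $R=R_{ij}$. The vector $F(g/R)$ vanishes at $j$, and $G(g/R)$ vanishes at $i$. Hence (2) and Lemma 2 give

$$H^m_{ij}=\sum_km_kg_k\le R\sum_km_k\big(F(g_k/R)^2+G(g_k/R)^2\big)\le\Lambda^m\int_0^1(F'^2+G'^2)\,dt.$$

This proves (3).

For sharpness, observe that $F''=-F/(2t^2)$ and $G''=-G/(2t^2)$ on $(s,1)$, so both functions are concave on $[0,1]$. Moreover, $F$ is increasing, $G$ is nonincreasing, and each is positive except at its one zero.

Take the path $0,1,\dots,n$ with all weights equal to $n$. Write $F_k=F(k/n)$ and $G_k=G(k/n)$, and define the nonnegative masses

$$m_0=0,\qquad m_n=\frac{(PF)_n}{F_n},\qquad m_k=\min\left\{\frac{(PF)_k}{F_k},\frac{(PG)_k}{G_k}\right\}\quad(0<k<n).$$

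Suppose that $f_j=w_j=0$ and that $w$ is positive elsewhere. With the convention $f_j^2/w_j=0$, every edge satisfies

$$(f_k-f_l)^2\ge(w_k-w_l)\left(\frac{f_k^2}{w_k}-\frac{f_l^2}{w_l}\right).$$

Summation gives Picone's inequality $f^TPf\ge\sum_{k\ne j}f_k^2(Pw)_k/w_k$. Taking $w=F$ or $w=G$ shows that $\sum_k m_kf_k^2\le f^TPf$ whenever $f_0=0$ or $f_n=0$. If $f$ vanishes at an interior vertex, apply these two cases to its right and left parts. Thus $\Lambda^m\le1$.

As $n\to\infty$, one has $m_n\to F'(1)/F(1)=1/2$. Also, $nm_k\to1/(2t^2)$ when $k/n\to t$, uniformly on compact subsets of $(s,1)$. Therefore

$$\liminf_nH^m_{n0}=\liminf_n\sum_k\frac kn\,m_k\ge\frac12+\int_s^1\frac{dt}{2t}=\frac{\pi+2}{4}.$$

Lemma 1 converts these paths into trees with unit masses. ■

*Remark 1:* For a finite irreducible reversible Markov chain, take $m$ to be the stationary distribution and $p$ the stationary edge flows. Then (3) states that the largest hitting time is at most $\frac{\pi+2}{4}$ times the largest quasi-stationary mean hitting time of a state. In (1), Theorem 1 replaces the two factors $\sqrt{\nu-1}$ by their optimal values, $1$ and $\frac{\pi+2}{4}$.

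### A. Edge weights given by the semidefinite program

A loose bound need not lead to a poor minimizer. The next theorem shows that in this case most of the gap in (3) is really lost.

*Theorem 2:* Every solution $p$ of Problem 1 satisfies $|p|\Phi(p)\le\frac{\pi+2}{4}\Phi^*$. There is a sequence of trees on which every solution satisfies $|p|\Phi(p)\ge(\frac54-o(1))\Phi^*$.

*Proof:* By (3) and optimality, $|p|\Lambda(p)\le\Phi^*$. Applying (3) again gives the first assertion.

For the second, let $L=n^2$ and $N=n^3$. Join a vertex $c$ to vertices $o,a,b$ by three paths, called legs, with $2L,L,L$ edges respectively. Attach $2N$ leaves to $a$ and $N$ leaves to $b$.

*Step 1: A good weighting.* Give the legs the conductances $3/2,\,2,\,1$, using equal weights along each leg. Give each attached leaf the weight $\sqrt n$. The total weight is $(9+o(1))L^2$.

By (P2), the hitting times divided by $3N$ are within $o(1)$ of those of the three legs with masses $2/3$ at $a$ and $1/3$ at $b$. The latter equal 1 for $a\to o$, $b\to o$ and $a\to b$, and $1/2$ for $b\to a$. Hence

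$$\Phi^*\le(9+o(1))L^2\cdot3N. \tag{4}$$

*Step 2: The legs of a solution.* Scale a solution $p$ so that $\Lambda=3N$. Then $|p|\le(9+o(1))L^2$. Let $\gamma_o,\gamma_a,\gamma_b$ be the conductances of its legs.

Apply (2) to the vector that is harmonic along the legs, equals $0$ at $o$ and $y$ at $c$, and equals $x_a$ and $x_b$ on the two stars. This gives

$$\gamma_oy^2+\gamma_a(x_a-y)^2+\gamma_b(x_b-y)^2-\tfrac23x_a^2-\tfrac13x_b^2\ge0. \tag{5}$$

The choice $(y,x_a,x_b)=(2,3,3)$, together with (P3), yields

$$9\le4\gamma_o+\gamma_a+\gamma_b\le|p|/L^2\le9+o(1). \tag{6}$$

At any limit point of the conductances, the nonnegative form (5) therefore vanishes at $(2,3,3)$, and so does its gradient. It follows that $(\gamma_o,\gamma_a,\gamma_b)\to(3/2,2,1)$.

*Step 3: The leaves of a solution.* Applying (2) to $\mathbf 1-e_j$ shows that each attached leaf $j$ has weight at least 1. All effective resistances are thus $O(1)$.

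Fix a leaf $j$ of $a$, with weight $w$. It is claimed that $\Lambda_j=\Lambda$ for large $n$. Suppose not. Consider any $k$ with $\Lambda_k=\Lambda$, and any unit eigenvector $f$ of $P_{\sim k}$ for the eigenvalue $\lambda=1/(3N)$, extended by $f_k=0$. Since $k\ne j$,

$$w(f_j-f_a)=\lambda f_j,\qquad f_j^2\le R_{jk}\lambda.$$

Thus $(f_j-f_a)^2/\lambda=O(N^{-2})$.

Now replace $w$ by $w-\delta$. By first-order eigenvalue perturbation, the right derivative of $\ln\Lambda$ at $\delta=0$ is the maximum of $(f_j-f_a)^2/\lambda$ over all such $k$ and $f$. It is therefore $O(n^{-6})$. The derivative of $\ln|p|$ is $-1/|p|\le-1/(10n^4)$. Hence $|p|\Lambda$ decreases, which contradicts optimality and proves the claim.

*Step 4: The resulting hitting time.* Put $r=1/w$. In $\Gamma^j$, delete the rows and columns of the leg vertices and of $j$, and drop the diagonal contributions of the other leaf edges. The largest eigenvalue changes by $O(\sqrt{LN})=o(N)$.

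The remaining entries equal $r+3/2+o(1)$ between leaves of $b$, and $r$ elsewhere. Since $\Lambda_j=3N$, the largest eigenvalue of

$$\begin{bmatrix}r&r\\r&r+3/2\end{bmatrix}\begin{bmatrix}2/3&0\\0&1/3\end{bmatrix}$$

tends to 1. This matrix has trace $r+1/2$ and determinant $r/3$, so $r\to3/4$. By (P2),

$$H_{bj}\ge N\big(\tfrac32-o(1)\big)+3Nr=\big(\tfrac54-o(1)\big)\,3N.$$

Together with (4) and (6), this completes the proof. ■

### B. Better edge weights

A more accurate criterion is obtained by replacing the Euclidean norm in (2) with the Lorentz $\ell^{2,1}$ norm.

*Definition 3:* For $f\ge0$, set $\|f\|_*=\int_0^\infty\sqrt{\#\{k:f_k>t\}}\,dt$. Define

$$\Psi(p)=\max_f\frac{\|f\|_*^2}{f^TPf},$$

where $f$ ranges over the nonzero nonnegative vectors that have a zero entry.

Each denominator is positive and linear in $p$, so $\Psi$ is convex.

*Theorem 3:* Every weighting satisfies

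$$\Phi\le\Psi\le\Phi+\frac{2\ln2-1}{4}\,\Lambda\le\frac{3+2\ln2}{4}\,\Phi. \tag{7}$$

*Proof:* Choose $i,j$ with $H_{ij}=\Phi$. Let $g=\Gamma^je_i$ and $n(t)=\#\{k:g_k>t\}$, so that $\int_0^{R_{ij}}n(t)\,dt=\Phi$. Define

$$f_k=\int_0^{g_k}\sqrt{n(t)}\,dt. \tag{8}$$

A change of variables gives $\|f\|_*=\Phi$, and Lemma 2 gives $f^TPf\le\Phi$. Hence $\Psi\ge\Phi$.

For the second inequality, take any admissible $f$ and order the vertices so that $f_1\ge\dots\ge f_\nu=0$. Put

$$\Gamma=\Gamma^\nu,\qquad u=\frac{\mathbf 1}{\nu},\qquad \alpha_k=\frac{\sqrt k-\sqrt{k-1}}{\sqrt\nu}.$$

Then $\|f\|_*=\sqrt\nu\,\alpha^Tf$, and the Cauchy–Schwarz inequality gives

$$\frac{\|f\|_*^2}{f^TPf}\le\nu\,\alpha^T\Gamma\alpha=\sum_k(2\alpha_k-u_k)H_{k\nu}+\nu E,\qquad E:=(\alpha-u)^T\Gamma(\alpha-u). \tag{9}$$

Since $\sum_k\alpha_k=1$ and $\alpha_k\ge1/(2\nu)$, the vector $2\alpha-u$ is a probability vector. The sum in (9) is therefore at most $\Phi$.

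To bound $E$, let $w=\Gamma(\alpha-u)$ and $h=(\max_kw_k)\mathbf 1-w$. The vector $h$ is nonnegative, has a zero entry, and has energy $E$. By (2),

$$E=(u-\alpha)^Th\le\|(u-\alpha)_+\|_2\,\|h\|_2\le\|(u-\alpha)_+\|_2\sqrt{\Lambda E},$$

where $(\cdot)_+$ denotes the positive part. The number $\nu(u_k-\alpha_k)$ is the average of $1-\frac1{2\sqrt t}$ over $[\frac{k-1}\nu,\frac k\nu]$. Jensen's inequality now gives

$$\nu E\le\Lambda\,\nu\|(u-\alpha)_+\|_2^2\le\Lambda\int_{1/4}^1\Big(1-\frac1{2\sqrt t}\Big)^2dt=\frac{2\ln2-1}{4}\,\Lambda.$$

The last inequality in (7) follows from $\Lambda\le\Phi$. ■

It is not necessary to evaluate $\Psi$ in order to use it, because (8) supplies the required cutting planes.

*Corollary 1:* For any connected graph, edge probabilities with $\Phi\le1.097\,\Phi^*$ can be found in deterministic polynomial time.

*Proof:* Let $\Delta$ be the simplex of edge probabilities, of dimension $d\ge1$ (a single edge is trivial). Let $p^\circ$ minimize $\Psi$ on $\Delta$, and put $\delta=10^{-4}$. The set $K=(1-\delta)p^\circ+\delta\Delta$ has relative volume $\delta^d$, and $\Psi\le\Psi(p^\circ)/(1-\delta)$ on $K$.

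Run the central-cut ellipsoid method [16, Ch. 3] in the affine hull of $\Delta$. If the current center $p$ has a nonpositive coordinate, cut along that coordinate, which retains $\Delta$. Otherwise, record $p$ and compute $f$ from (8), rounding each square root down to a rational number with relative error at most $\delta$. Then

$$\|f\|_*^2\ge(1-\delta)^2\,\Phi(p)\,f^TPf.$$

Retain the half-space $\{q:f^TQf\ge f^TPf\}$. If $f^TQf$ is constant on $\Delta$, stop.

After a number of steps polynomial in $d$, carried out with polynomial precision, the ellipsoid has smaller volume than $K$. Whether or not the method stops earlier, some recorded $p$, with its vector $f$, satisfies $f^TQf\le f^TPf$ for some $q\in K$. For this pair,

$$(1-\delta)^2\Phi(p)\le\frac{\|f\|_*^2}{f^TQf}\le\Psi(q)\le\frac{3+2\ln2}{4(1-\delta)}\,\Phi^*.$$

The recorded point with the least $\Phi$ thus has the stated accuracy. ■

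### C. Limits of convex criteria

Both $\Lambda$ and the largest commute time are nonincreasing in the semidefinite order on Laplacians. The next result shows that $\Psi$ is the smallest upper bound on $\Phi$ with this property.

*Proposition 1:* $\Psi(p)=\sup\{\Phi(q):Q\succeq P\}$, where $q$ ranges over the weightings of the complete graph on $\mathcal V$.

*Proof:* If $Q\succeq P$, then $\Phi(q)\le\Psi(q)\le\Psi(p)$.

Conversely, take an admissible $f$ with distinct entries, ordered as $f_1>\dots>f_\nu=0$. Put $d_k=f_k-f_{k+1}$, and let $q$ be the path whose edge $(k,k+1)$ has the weight

$$q_k=\frac1{d_k}\sum_{i\le k<l}p_{il}(f_i-f_l).$$

For any vector $z$ and $i<l$, the Cauchy–Schwarz inequality gives

$$(z_i-z_l)^2\le(f_i-f_l)\sum_{k=i}^{l-1}\frac{(z_k-z_{k+1})^2}{d_k},$$

with equality for $z=f$. Hence $Q\succeq P$ and $f^TQf=f^TPf$. By (P2),

$$\Phi(q)\ge\sum_k\frac k{q_k}\ge\frac{\big(\sum_k\sqrt k\,d_k\big)^2}{\sum_kq_kd_k^2}=\frac{\|f\|_*^2}{f^TPf}.$$

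Such vectors $f$ are dense among the admissible ones, which completes the proof. ■

Arbitrary convex criteria can improve the factor in (7) by less than one percent. The obstruction is that strengthening an edge may increase $\Phi$. This is a form of Braess's paradox; see [14] for its counterpart for Kemeny's constant.

*Theorem 4:* Suppose that every connected graph admits a quasiconvex function $\Theta$ of its edge probabilities with $\Phi\le\Theta\le C\Phi$. Then $C\ge(5\sqrt5-9)/2$.

*Proof:* Let $\varphi=(\sqrt5-1)/2$, so that $\varphi+\varphi^2=1$. Consider five vertices $o,c,a,y,b$ with the following data.

- The edges $(o,c)$, $(c,a)$ and $(y,b)$ have resistance $\varphi$.
- The edge $(c,y)$ has resistance $\varphi^2$, and the edge $(a,y)$ has weight $z$.
- The masses are $m_a=\varphi$, $m_b=\varphi^2$, and zero elsewhere.

For $z=0$, the network is a tree with $H^m_{ao}=H^m_{bo}=H^m_{ab}=1$ and $H^m_{ba}=\varphi$. Thus $\Phi^m=1$. As $z\to\infty$, the vertices $a$ and $y$ merge, and

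$$H^m_{bo}\to\varphi^2\cdot\varphi+\frac{\varphi\cdot\varphi^2}{\varphi+\varphi^2}+\varphi=\frac{5\sqrt5-9}{2}.$$

Fix $C'$ below this limit. By Lemma 1 and continuity, some graph has weightings $p$ and $q$ with $p<q$ in every coordinate and $H_{bo}(q)>C'\Phi(p)$.

Choose $T>1$ so large that $p'=p+T(q-p)$ satisfies $\Phi(p')\le\Phi(p)$. Obtain $\hat p$ from $p$ by adding the weight $|p'|-|p|$ to the edge $e$ of one leaf attached in Lemma 1. By (P2), $\Phi(\hat p)\le\Phi(p)$.

The weighting $\hat q=(1-1/T)\hat p+p'/T$ agrees with $q$ except on $e$, so $H_{bo}(\hat q)=H_{bo}(q)$. Since $\hat p$, $p'$ and $\hat q$ have the same total weight, quasiconvexity applies after a common normalization. It gives

$$C'\Phi(p)<\Phi(\hat q)\le C\max\{\Phi(\hat p),\Phi(p')\}\le C\Phi(p).$$

Hence $C>C'$, and the theorem follows. ■

### D. Limits of polynomial-time algorithms

The preceding network benefits from keeping $a$ and $y$ electrically separate. In the next proof, the edge between them is replaced by a graph in which a useful separation is hard to find.

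*Theorem 5:* There is an absolute constant $\delta_0>0$ such that approximating $\Phi^*$ within a factor of $1+\delta_0$ is NP-hard.

*Proof:* Consider $M$ sets of four elements each. A red/blue coloring of the elements *splits* a set if the set contains both colors. Håstad [17] proved that, for every fixed $\xi>0$, it is NP-hard to distinguish instances in which all sets can be split from those in which at most a fraction $7/8+\xi$ can be split. The fraction $9/10$ is used below. By repeating sets, $M$ may be assumed large. Elements that lie in no set are discarded.

*Step 1: The graph.* Let $\theta\in(0,1/2)$ be a small rational constant, fixed in Step 4. Put $L=M^2$, $N=M^3$ and $\ell=\lceil\sqrt{\theta M^3}\rceil$.

- Join the pairs $(o,c),(c,a),(c,y),(y,b)$ by four *main paths* with $5L,L,L,6L$ edges. Attach $N$ leaves to $b$.
- For each element, add a vertex adjacent to both $a$ and $y$.
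- For each set $S$, add vertices $s_S$ and $t_S$, each adjacent to the four elements of $S$.
- Attach $N/M$ leaves to $s_S$. Attach a path with $\ell$ edges, called a *tail*, to $t_S$.

The graph has $\nu=(2+o(1))N$ vertices, and $\nu\ge2N$.

*Step 2: All sets can be split.* Weight a spanning tree as follows.

- Give the main paths the resistances $1,\,2,\,2/7,\,12/7$, and each tail the resistance $1/2$, using equal weights along each path.
- Connect red elements to $a$ and blue elements to $y$. Connect each $s_S$ to a red element of $S$, and each $t_S$ to a blue one. Give these edges and the $2N$ attached leaves the weight $\sqrt M$.

The total weight is $(25+\frac12+\frac72+21+2\theta+o(1))L^2$.

By (P2), the hitting times divided by $2N$ are within $o(1)$ of those of the main paths, with the tails attached at $y$ and with masses $1/2$ at $a$ and $b$. The latter equal 2 for $a\to o$, $b\to o$, $a\to b$ and $b\to a$. From $a$ and $b$ to the tip of a tail, they equal $23/14$ and $19/14$. Hence

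$$\Phi^*\le(50+2\theta+o(1))\cdot4NL^2. \tag{10}$$

*Step 3: A bound for all weightings.* Assume from now on that at most $9M/10$ sets can be split. Suppose, for a contradiction, that some weighting has

$$\Phi=4N,\qquad|p|\le(50+3\theta)L^2. \tag{11}$$

Let $\gamma_1,\dots,\gamma_4\ge0$ be the conductances of the main paths, in the order listed. By (P3), these paths have total weight at least $WL^2$, where

$$W=25\gamma_1+\gamma_2+\gamma_3+36\gamma_4.$$

Let $\mathcal K$ be the subgraph formed by $a$, $y$, the elements, and the vertices $s_S,t_S$ with their leaves and tails. Let $h:\mathcal K\to[0,1]$ satisfy $h(a)=1$ and $h(y)=0$ and be harmonic elsewhere. Denote its energy by $\kappa$, and the average of the numbers $h(s_S)$ by $\bar h$.

Every function $v$ harmonic on $\mathcal K\setminus\{a,y\}$ equals $hv_a+(1-h)v_y$ on $\mathcal K$. Thus $\mathcal K$ acts as a single conductance $\kappa$ between $a$ and $y$. Define the voltage

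$$u=\tfrac12\,\Gamma^c\big(\bar h\,e_a+(1-\bar h)e_y+e_b\big),\qquad U=\max\{u_a,u_b\}.$$

For $x\in\{a,b\}$, summing $\Gamma^c_{xk}$ over the $2N$ attached leaves gives $H_{xc}\ge2Nu_x$. By (P2), $H_{xo}\ge2N(u_x+1/\gamma_1)$. Consequently, $U<2$ and $\gamma_1\ge1/(2-U)$. Kirchhoff's law gives

$$\gamma_2u_a+\gamma_3u_y=1,\qquad\gamma_4(u_b-u_y)=\tfrac12,\qquad\gamma_2u_a+\kappa(u_a-u_y)=\tfrac12\bar h. \tag{12}$$

Also, $u_b>u_y>0$, because the current injected at $b$ passes through $y$.

If $u_a\le u_y$, then $\gamma_2+\gamma_3\ge1/u_y$, and the Cauchy–Schwarz inequality yields

$$W\ge\frac{25}{2-u_b}+\frac1{u_y}+\frac{18}{u_b-u_y}\ge\frac{(6+\sqrt{18})^2}{2}>52.$$

This contradicts (11), so $u_a>u_y$. Set

$$\sigma=\tfrac12-\gamma_2u_a=\tfrac12(1-\bar h)+\kappa(u_a-u_y)\in[0,\tfrac12]. \tag{13}$$

By (12) and two applications of the Cauchy–Schwarz inequality,

$$\begin{aligned}W&\ge\frac{25}{2-U}+\frac{\frac12-\sigma}{u_a}+\frac{\frac12+\sigma}{u_y}+\frac{18}{u_b-u_y}\\&\ge\frac{25}{2-U}+\frac{19+6\sqrt{1+2\sigma}}{U}\\&\ge\frac12\Big(5+\sqrt{19+6\sqrt{1+2\sigma}}\Big)^2\ge50.\end{aligned} \tag{14}$$

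*Step 4: Near equality.* Since $W\le50+3\theta$, the last line of (14) forces $\sigma\to0$ as $\theta\to0$. The denominators in its first line then stay bounded away from zero. Every limit point gives equality throughout (14), which requires $u_a=u_b=1$ and $u_y=1/7$. This argument involves only four real variables, so the convergence is uniform over all instances and weightings.

Equations (12) and (13) now give $\bar h\to1$, $\kappa\to0$ and $(\gamma_2,\gamma_3,\gamma_4)\to(\frac12,\frac72,\frac7{12})$. In particular, $R_{ab}\to2+\frac27+\frac{12}7=4$. Put $\eta=10^{-3}$, and fix $\theta$ so small that (11) implies

$$1-\bar h\le\eta/20,\qquad R_{ab}\ge4-\eta.$$

*Step 5: The tails.* Color an element red if $h>1-\eta$ there, and blue otherwise. Leaves and tails carry no current under $h$. Hence $h(s_S)$ and $h(t_S)$ are weighted averages of the values of $h$ on $S$.

An entirely blue set has $1-h(s_S)\ge\eta$, so there are at most $M/20$ such sets. At least $M/10$ sets are not split. Therefore at least $M/20$ sets are entirely red, and each of them has $h(t_S)>1-\eta$.

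For such a set, the voltage $g=\Gamma^be_a$ satisfies $g(t_S)\ge h(t_S)R_{ab}$. By (P1),

$$R_{t_Sb}\ge\frac{g(t_S)^2}{R_{ab}}\ge(1-\eta)^2(4-\eta)\ge4-9\eta.$$

On the other hand, every effective resistance is at most $2\Phi/\nu\le4$. Applying this to $b$ and the tip of the tail at $t_S$ shows that the tail has resistance at most $9\eta$. By (P3), these tails have total weight at least

$$\frac M{20}\cdot\frac{\ell^2}{9\eta}>5\theta L^2.$$

Together with (14), this contradicts (11).

Thus $\Phi^*>(50+3\theta)\cdot4NL^2$ whenever at most $9M/10$ sets can be split. Comparison with (10) proves the theorem with $\delta_0=\theta/200$. ■

## IV. NUMERICAL EXAMPLE

For the five-vertex graph of [1, Section IV], the reported solution of Problem 1 is

$$p_{12}=p_{15}=0.2087,\qquad p_{23}=p_{24}=p_{35}=p_{45}=0.1146,\qquad p_{34}=0.1241.$$

These weights have $\Lambda\approx12.24$. The bounds (1) place $\Phi$ approximately between $6.1$ and $24.5$, whereas Theorem 1 places it approximately between $12.2$ and $15.7$. The value reported in [1] is $14.177$.

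For the two families treated in [1], the ratio $\Phi/\Lambda$ equals 1 on equally weighted complete graphs and tends to $\pi^2/8\approx1.234$ on equally weighted paths. Long uniform paths are therefore close to extremal in Theorem 1, but do not reach its constant.

## V. CONCLUSIONS

The principal submatrices of the Laplacian determine the largest hitting time $\Phi$ up to the sharp factor $(\pi+2)/4$. As a method for minimizing $\Phi$, the SDP of Lavaei and Murray loses between 25% and 28.6% in the worst case. A different convex program loses at most 9.7%. No convex criterion is uniformly accurate to 9%, and a fixed positive loss is unavoidable in polynomial time unless P = NP. The constant $\delta_0$ has not been made explicit, and the exact constants within the two narrow ranges above remain open.
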